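# A short proof of the differentiability theorem for the projection over the vector k-norm ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Ding, Sun, and Toh determined the points at which the metric projector over the vector $k$-norm ball is Fréchet differentiable. We give a short, self-contained proof of their theorem for all $1\le k\le n$ and all positive radii. Differentiability of the projector over a polytope amounts to an incidence condition between generating points and active constraints. For the $k$-norm ball both are multiples of vectors with entries $0,\pm1$, so the condition can be checked one coordinate at a time. The argument also gives their formula for the directional derivative. Exchanging points and constraints gives their theorem on the dual norm ball, with corrections to two of its eight conditions.

## 1. Introduction

For a closed proper convex function $f$ on $\mathbb R^n$, the Moreau–Yosida regularization at $x$ is the minimum of $f(u)+\frac12\|u-x\|^2$ over $u$, and the minimizer $P_f(x)$ defines the proximal mapping. The indicator function of a nonempty closed convex set $C$ gives the metric projector $\Pi_C$. This map is continuous, and a point $\bar x\in C$ equals $\Pi_C(x)$ exactly when

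$$\langle x-\bar x,\,u-\bar x\rangle\le 0\qquad\text{for all }u\in C. \tag{1}$$

Fix an integer $1\le k\le n$ and a radius $r>0$. Let $\|y\|_{(k)}$ be the sum of the $k$ largest of $|y_1|,\dots,|y_n|$, and put $\|v\|_{(k)^*}:=\max\{\|v\|_\infty,\|v\|_1/k\}$. We study the projectors over

$$\mathcal B:=\{y\mid \|y\|_{(k)}\le r\}\qquad\text{and}\qquad \mathcal B_*:=\{v\mid \|v\|_{(k)^*}\le r\}.$$

Motivated by matrix optimization with the Ky Fan $k$-norm, Wu, Ding, Sun, and Toh [14] found the directional derivative of $\Pi_{\mathcal B}$ and characterized its Fréchet differentiability. We call this characterization, [14, Theorem 4.2], the main theorem. Their proof solves the Karush–Kuhn–Tucker system and describes the critical cone in five cases. It then treats four cases for sufficiency and four for necessity, the latter with the help of algorithms for projecting over these cones. Later work gives further projection algorithms for this and related sets [9, 12] and generalized Jacobians for ordered weighted $\ell_1$ balls [7].

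The shortest route to the main theorem that we can assemble from the literature has three steps. First, the directional derivative of a polyhedral projector is the projector over the critical cone [6, 10]. Second, this map is linear exactly when $x-\bar x$ lies in the relative interior of the normal cone; see [4, section 4.1] and [5, Proposition 2.3]. Third, one computes this relative interior from the subdifferential of the $k$-norm [8, 13]; compare [3, Proposition 4.4].

Our proof assumes none of these results. It needs no subdifferential formula, normal cone calculus, or relative interiors. Its only background is (1), the continuity of $\Pi_C$, and the fact that a compact convex set is determined by its support function. The simplification comes from describing the ball by points and by inequalities at the same time. We shall

- reduce differentiability to the condition that every generating point maximizing $\langle x-\bar x,\cdot\rangle$ satisfies every constraint active at $\bar x$ with equality; and
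- check this condition coordinatewise, which settles necessity and sufficiency for both balls at once.

The condition is a form of the known criterion above, and the main theorem is that of [14]. Our contribution is the proof, together with the corrections in Remark 3.1.

Section 2 contains the three short arguments on which everything rests. Section 3 treats $\mathcal B_*$. Section 4, which is independent of section 3, treats $\mathcal B$ and proves the main theorem. Section 5 concludes. The theorems are numbered as in [14].

**Notation.** We write $|x|$ for the vector of absolute values of $x$, and $|x|^\downarrow$ for its nonincreasing rearrangement. The vector $\operatorname{sgn}(x)$ has entry $1$ where $x_i\ge0$ and $-1$ elsewhere. The entrywise product is $\circ$, the all-ones vector is $e$, and the standard basis vectors are $e^i$. For an index set $\alpha$, the corresponding subvector is $x_\alpha$. Finally, $s_{(q)}(d)$ is the sum of the $q$ largest entries of $d$.

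## 2. Preliminaries

We begin with an arbitrary polytope. Part (a) below is classical [6, 10], and the observation that nearby projections remain in one exposed face underlies Robinson's sticky face lemma (see the account in [5, section 3]). Only part (b) is needed for the main theorem.

**PROPOSITION 2.1.** *Let $V,A\subset\mathbb R^n$ be nonempty finite sets such that*
$$C:=\operatorname{conv}V=\{u\mid\langle a,u\rangle\le1\ \ \forall a\in A\}.$$
*For $x\in\mathbb R^n$ put $\bar x:=\Pi_C(x)$ and*
$$A_x:=\{a\in A\mid\langle a,\bar x\rangle=1\},\qquad V_x:=\{b\in V\mid\langle x-\bar x,b-\bar x\rangle=0\}.$$

(a) *$\Pi_C'(x;h)=\Pi_K(h)$ for all $h$, where $K:=\{d\mid\langle x-\bar x,d\rangle=0,\ \langle a,d\rangle\le0\ \ \forall a\in A_x\}$.*

(b) *$\Pi_C$ is Fréchet differentiable at $x$ if and only if*
$$\langle a,b\rangle=1\qquad\text{for all }a\in A_x,\ b\in V_x. \tag{2}$$
*In that case $\Pi_C$ is affine near $x$.*

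*Proof.* Write $\bar x$ as a convex combination of $V$. By (1), only points of $V_x$ can have positive weight, so $\bar x\in\operatorname{conv}V_x$. For $x'$ near $x$ we have $A_{x'}\subseteq A_x$ and $V_{x'}\subseteq V_x$, because finitely many strict inequalities persist by continuity.

Let $G$ be any closed convex set with
$$V_x\subseteq G\subseteq\{u\mid\langle a,u\rangle\le1\ \ \forall a\in A_x\}.$$
Then $\Pi_C(x')\in\operatorname{conv}V_{x'}\subseteq G$. The constraints outside $A_x$ are strict at $\Pi_C(x')$, so all points of $G$ near $\Pi_C(x')$ lie in $C$. Hence $\Pi_C(x')$ minimizes the distance to $x'$ over $G$ locally, and by convexity globally. Thus $\Pi_C=\Pi_G$ near $x$.

Taking $G=\bar x+K$ gives $\Pi_C(x+h)=\bar x+\Pi_K(x-\bar x+h)=\bar x+\Pi_K(h)$ for small $h$, since $x-\bar x$ is orthogonal to $K$. As $K$ is a cone, (a) follows. If (2) holds, we may take the affine subspace $G=\{u\mid\langle a,u\rangle=1\ \forall a\in A_x\}$, so $\Pi_C$ is affine near $x$.

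Conversely, suppose that $\Pi_C$ is differentiable at $x$, and let $a\in A_x$ and $b\in V_x$. The function
$$\varphi(t):=\langle a,\Pi_C(x+t(b-\bar x))\rangle,\qquad t\in\mathbb R,$$
attains its maximum $1$ at $t=0$, so $\varphi'(0)=0$. By (1), $\Pi_C(x+t(b-\bar x))=\bar x+t(b-\bar x)$ for $0\le t\le1$. Therefore $0=\varphi'(0)=\langle a,b\rangle-1$. ∎

*Remark 2.1.* If $x\in C$, then $V_x=V$. If also $V=-V$, then (2) holds exactly when $A_x=\emptyset$.

For the two balls we use the finite symmetric sets
$$S:=\{s\in\{0,\pm1\}^n\mid s\text{ has exactly }k\text{ nonzero entries}\},$$
$$Z:=\{\pm e^1,\dots,\pm e^n\}\cup\{\varepsilon/k\mid\varepsilon\in\{\pm1\}^n\}.$$
Directly from the definitions,
$$\|y\|_{(k)}=\max_{s\in S}\langle s,y\rangle,\qquad\|v\|_{(k)^*}=\max_{z\in Z}\langle z,v\rangle. \tag{3}$$
Let $S(y)$ and $Z(v)$ be the sets of maximizers in (3). To a pair $(y,v)$ we attach the numbers $\theta:=|y|^\downarrow_k$ and $\lambda:=\|v\|_{(k)^*}$, and the index sets
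$$\alpha:=\{i\mid|y_i|>\theta\},\qquad\beta:=\{i\mid|y_i|=\theta\},\qquad\gamma:=\{i\mid|y_i|<\theta\}.$$
Put $k_0:=|\alpha|$, $k_1:=|\alpha|+|\beta|$, and $q:=k-k_0$. Then $k_0<k\le k_1$.

The next lemma is standard. For the splitting in its proof see [1, Chapter IV] and [13], and for the two polytopes see [2].

**LEMMA 2.1.** *For all $y,v\in\mathbb R^n$ we have $\langle y,v\rangle\le\lambda\|y\|_{(k)}$. If equality holds, in which case we call $(y,v)$ aligned, then*
$$y\circ v\ge0,\qquad|v_i|=\lambda\ \ (i\in\alpha),\qquad v_\gamma=0,\qquad\theta\,(k\lambda-\|v\|_1)=0. \tag{4}$$
*Moreover, $\mathcal B=r\operatorname{conv}Z$ and $\mathcal B_*=r\operatorname{conv}S$.*

*Proof.* Clip the entries of $y$ to $[-\theta,\theta]$ to obtain $c$, and let $p:=y-c$. Then $\|y\|_{(k)}=\|p\|_1+k\theta$, so
$$\langle y,v\rangle=\langle p,v\rangle+\langle c,v\rangle\le\lambda\|p\|_1+\theta\|v\|_1\le\lambda\|y\|_{(k)}.$$
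Equality forces $p_iv_i=\lambda|p_i|$ and $c_iv_i=\theta|v_i|$ for all $i$, and $\theta\|v\|_1=k\theta\lambda$. These give (4).

We have $rZ\subset\mathcal B$ and $rS\subset\mathcal B_*$. By the inequality and (3), both $\mathcal B$ and $r\operatorname{conv}Z$ have support function $r\|\cdot\|_{(k)^*}$. Likewise, both $\mathcal B_*$ and $r\operatorname{conv}S$ have support function $r\|\cdot\|_{(k)}$. ∎

We now check the incidence condition.

**LEMMA 2.2.** *Let $(y,v)$ be aligned, with $v\ne0$. Then $\langle s,z\rangle=1$ for all $s\in S(y)$ and $z\in Z(v)$ if and only if one of the following holds:*

(a) *$\theta=0$, $\|v\|_1<k\lambda$, and $|v_i|<\lambda$ for all $i\in\beta$;*

(b) *$\theta>0$, $k<k_1$, and $0<|v_i|<\lambda$ for all $i\in\beta$;*

(c) *$\theta>0$ and $k=k_1$.*

*Proof.* By (4), we may change signs of coordinates so that $y,v\ge0$.

The set $S(y)$ consists of the $s\in S$ with $s_\alpha=e$, $s_\gamma=0$, and $q\ge1$ nonzero entries placed anywhere in $\beta$. These entries equal $1$ if $\theta>0$ and have arbitrary signs if $\theta=0$. The set $Z(v)$ consists of the $e^i$ with $v_i=\lambda$ and, if $\|v\|_1=k\lambda$, the $\varepsilon/k$ with $\varepsilon_i=1$ wherever $v_i>0$.

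Now $\langle s,e^i\rangle=s_i$, while $\langle s,\varepsilon/k\rangle=1$ means that $\varepsilon$ agrees with $s$ on the support of $s$. So the condition in the lemma says that, for every $s\in S(y)$ and every $i$,
$$v_i=\lambda\ \Longrightarrow\ s_i=1, \tag{5}$$
$$\|v\|_1=k\lambda\text{ and }s_i\ne0\ \Longrightarrow\ s_i=1\text{ and }v_i>0. \tag{6}$$
Both implications hold on $\alpha$, where $(s_i,v_i)=(1,\lambda)$, and on $\gamma$, where $(s_i,v_i)=(0,0)$. It remains to consider the nonempty set $\beta$.

*Case 1: $\theta=0$.* For each $i\in\beta$ the value $s_i=-1$ occurs. Thus (5) says that $v_i<\lambda$, and (6) says that $\|v\|_1<k\lambda$.

*Case 2: $\theta>0$ and $k<k_1$.* Here $\|v\|_1=k\lambda$ by (4), and for each $i\in\beta$ the values of $s_i$ are exactly $0$ and $1$. Thus (5) says that $v_i<\lambda$, and (6) says that $v_i>0$.

*Case 3: $\theta>0$ and $k=k_1$.* Here $s_\beta=e$. By (4), the $k$ entries of $v$ on $\alpha\cup\beta$ sum to $k\lambda$, so each equals $\lambda$. Both implications hold. ∎

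Since $\Pi_{rC}(rx)=r\Pi_C(x)$, the theorems below are unchanged when $x$ and $r$ are scaled together. We take $r=1$ in their proofs.

## 3. The proximal mapping of the k-norm and the dual ball

By Moreau's decomposition [11, Theorem 31.5], the proximal mapping of $r\|\cdot\|_{(k)}$ is $x\mapsto x-\Pi_{\mathcal B_*}(x)$. It is therefore differentiable at the same points as $\Pi_{\mathcal B_*}$.

Given $x$, let $\bar x:=\Pi_{\mathcal B_*}(x)$ and
$$I:=\{i\mid|\bar x_i|=r\},\qquad J:=\{i\mid0<|\bar x_i|<r\},\qquad O:=\{i\mid\bar x_i=0\}.$$
With the conventions $\max\emptyset=0$ and $\min\emptyset=+\infty$, put
$$\tau_-:=\max_{i\in O}|x_i|,\qquad\tau_+:=\min_{i\in I}|x_i|-r.$$
If $J\neq\emptyset$, also put $\tau:=\sum_{i\in J}(|x_i|-|\bar x_i|)/|J|$.

**THEOREM 3.1.** *The projector $\Pi_{\mathcal B_*}$ is Fréchet differentiable at $x\in\mathbb R^n$ exactly in the following cases:*

(i) *$\|\bar x\|_1<kr$ and $\tau_+>0$;*

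(ii) *$\|\bar x\|_1=kr$, $J\ne\emptyset$, and $\tau_-<\tau<\tau_+$;*

(iii) *$\|\bar x\|_1=kr$, $J=\emptyset$, and $\tau_-<\tau_+$.*

*Proof.* Apply Proposition 2.1 with $V=S$ and $A=Z$. If $x\in\mathcal B_*$, then (ii) and (iii) fail and (i) says that $\|x\|_{(k)^*}<1$. This agrees with Remark 2.1.

Otherwise put $v:=\bar x$ and $y:=x-\bar x\ne0$. By (1) and Lemma 2.1, $\|y\|_{(k)}=\langle y,v\rangle\le\lambda\|y\|_{(k)}$, where $\lambda\le1$. So $\lambda=1$, the pair is aligned, $V_x=S(y)$, and $A_x=Z(v)$. Differentiability therefore means that one of (a)–(c) in Lemma 2.2 holds.

By (4), $|y|=|x|-|v|$, $\alpha\subseteq I$, and $\gamma\subseteq O$. Hence $J\subseteq\beta$ and
$$\tau_-=\max_{i\in O}|y_i|\le\theta\le\min_{i\in I}|y_i|=\tau_+.$$

*Case 1: $\|v\|_1<k$.* Then $\theta=0$ by (4). Condition (a) says that $y_i\ne0$ on $I$, that is, $\tau_+>0$.

*Case 2: $\|v\|_1=k$ and $J\ne\emptyset$.* Then $\tau=\theta$. The vector $v$ has more than $k$ nonzero entries, so $k<k_1$ and only (b) can hold. It says that $\theta>0$ and $\beta=J$, that is, $\tau_-<\theta<\tau_+$.

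*Case 3: $\|v\|_1=k$ and $J=\emptyset$.* Then $|I|=k$ and only (c) can hold. It says that $\theta>0$ and $\alpha\cup\beta=I$, that is, $\tau_-<\tau_+$. ∎

*Remark 3.1.* Splitting (i)–(iii) according to whether $I$ and $O$ are empty gives the eight conditions of [14, Theorem 3.1], with two necessary amendments.

- Condition (v) there also needs $\tau>0$. For $r=1$ and $k=2$, the point $x=(2,\frac12,\frac12)$ satisfies it as stated. However, $\Pi_{\mathcal B_*}(x+te^2)$ equals $(1,\frac12+t,\frac12)$ for small $t<0$ and $(1,\frac{1+t}2,\frac{1-t}2)$ for small $t>0$.
- Condition (vi) there should read: $k=n$ and $|x_i|>r$ for all $i$. For $r=1$ and $k=n=2$, the point $x=(2,1)$ satisfies it as stated, but the projector over the square $[-1,1]^2$ is not differentiable at this point.

## 4. The projector over the k-norm ball

### 4.1. The structure of $\Pi_{\mathcal B}(x)$

Given $x\in\mathbb R^n$, let $\bar x:=\Pi_{\mathcal B}(x)$. Choose a permutation $\pi$ with $|x|^\downarrow_i=|x_{\pi(i)}|$, and write $\hat d:=(\operatorname{sgn}(x)\circ d)_\pi$. The map $d\mapsto\hat d$ is an isometry that preserves $\mathcal B$, so it commutes with $\Pi_{\mathcal B}$. It sends $x$ to $|x|^\downarrow$.

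We use the notation of section 2 for the pair
$$y:=\Pi_{\mathcal B}(|x|^\downarrow),\qquad v:=|x|^\downarrow-y.$$
Thus $\theta=|\bar x|^\downarrow_k$ and $\lambda=\|x-\bar x\|_{(k)^*}$. The integers $k_0$ and $k_1$ count the entries of $|\bar x|$ that are $>\theta$ and $\ge\theta$, respectively.

By (1) and Lemma 2.1,
$$r\lambda=\langle y,v\rangle\le\lambda\|y\|_{(k)}\le r\lambda.$$
So the pair is aligned. If $x\notin\mathcal B$, then $\lambda>0$ and $\|y\|_{(k)}=r$. By (4), $y,v\ge0$, and $|x|^\downarrow_i=y_i+v_i$ exceeds $\theta+\lambda$ on $\alpha$, lies in $[\theta,\theta+\lambda]$ on $\beta$, and is less than $\theta$ on $\gamma$. Consequently,
$$\alpha=\{1,\dots,k_0\},\qquad\beta=\{k_0+1,\dots,k_1\},\qquad v_i=|x|^\downarrow_i-\theta\quad(i\in\beta). \tag{7}$$

*Remark 4.1.* For $x\notin\mathcal B$, our $\lambda$ is the multiplier $\bar\lambda$ in [14, Theorem 4.2]. Indeed, $\|y\|_{(k)}=r$ and (4) give
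$$k_0\lambda-q\theta=\sum_{i\in\alpha}|x|^\downarrow_i-r,\qquad\text{and, if }\theta>0,\qquad q\lambda+|\beta|\theta=\sum_{i\in\beta}|x|^\downarrow_i.$$
Solving gives the formulas [14, (32) and (37)] that Algorithm 1 of that paper evaluates. This remark only matches the notation and is not used below.

### 4.2. The differentiability of $\Pi_{\mathcal B}$

Let $N:=\|\cdot\|_{(q)}$ if $\theta=0$ and $N:=s_{(q)}$ if $\theta>0$. When $x\notin\mathcal B$, put $w:=v_\beta/\lambda$. Define the cone
$$\mathcal D:=\begin{cases}\mathbb R^{k_1}&\text{if }\|x\|_{(k)}<r,\\ \{(d_\alpha,d_\beta)\mid\langle e,d_\alpha\rangle+N(d_\beta)\le0\}&\text{if }\|x\|_{(k)}=r,\\ \{(d_\alpha,d_\beta)\mid N(d_\beta)\le\langle w,d_\beta\rangle,\ \langle e,d_\alpha\rangle+\langle w,d_\beta\rangle=0\}&\text{if }\|x\|_{(k)}>r.\end{cases}$$
With the two choices of $N$, the last two lines are the cones $\mathcal D_1,\dots,\mathcal D_4$ of [14].

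**THEOREM 4.1.** *For all $x,h\in\mathbb R^n$, the directional derivative $d:=\Pi_{\mathcal B}'(x;h)$ exists and satisfies*
$$\hat d=\big(\Pi_{\mathcal D}(\hat h_\alpha,\hat h_\beta),\ \hat h_\gamma\big).$$

*Proof.* We may assume that $x=|x|^\downarrow$. Apply Proposition 2.1(a) with $V=Z$ and $A=S$. If $\|x\|_{(k)}<1$, then $K=\mathbb R^n$. Otherwise $A_x=S(y)$, and the description of $S(y)$ in the proof of Lemma 2.2 gives
$$\max_{s\in S(y)}\langle s,u\rangle=\langle e,u_\alpha\rangle+N(u_\beta),\qquad u\in\mathbb R^n.$$
If $\|x\|_{(k)}=1$, then $v=0$. If $\|x\|_{(k)}>1$, then $v=\lambda(e,w,0)$ by (4). In every case $K=\mathcal D\times\mathbb R^{|\gamma|}$. ∎

We now prove the main theorem. The proof does not use Theorem 4.1.

**THEOREM 4.2.** *Let $x\in\mathbb R^n$, and let $\bar x$, $\lambda$, $k_0$, $k_1$, and $\beta$ be as in subsection 4.1. The projector $\Pi_{\mathcal B}$ is Fréchet differentiable at $x$ exactly in the following cases:*

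(i) *$\|x\|_{(k)}<r$;*

(ii) *$\|x\|_{(k)}>r$, $|\bar x|^\downarrow_k=0$, $\sum_{i\in\beta}|x|^\downarrow_i/\lambda<k-k_0$, and $\lambda>|x|^\downarrow_{k_0+1}$;*

(iii) *$\|x\|_{(k)}>r$, $k<k_1$, and $\max\{0,|x|^\downarrow_{k_0+1}-\lambda\}<|\bar x|^\downarrow_k<|x|^\downarrow_{k_1}$;*

(iv) *$\|x\|_{(k)}>r$, $k=k_1$, and $|\bar x|^\downarrow_k>0$.*

*Proof.* We may assume that $x=|x|^\downarrow$. Apply Proposition 2.1(b) with $V=Z$ and $A=S$. For $x\in\mathcal B$, Remark 2.1 gives (i).

For $x\notin\mathcal B$, we have $A_x=S(y)$ and $V_x=Z(v)$. So $\Pi_{\mathcal B}$ is differentiable at $x$ exactly when one of (a)–(c) in Lemma 2.2 holds. By (4) and (7),
$$\max_{i\in\beta}v_i=x_{k_0+1}-\theta,\qquad\min_{i\in\beta}v_i=x_{k_1}-\theta,\qquad\|v\|_1=k_0\lambda+\sum_{i\in\beta}(x_i-\theta).$$
Substituting these turns (a), (b), and (c) into (ii), (iii), and (iv), respectively. ∎

## 5. Conclusions

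The main theorem of [14] follows from an incidence condition for polytopes (Proposition 2.1), the equality case of one inequality (Lemma 2.1), and a coordinatewise check (Lemma 2.2). The same ingredients give the directional derivative of $\Pi_{\mathcal B}$ and the corrected characterization for the dual ball. We have not revisited the algorithms of [14] or their complexity bounds, since none of these proofs depends on them.
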